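# Rejection of unmodelled matched disturbances by position feedback for energy-shaping controlled underactuated mechanical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper presents a continuous controller that rejects matched disturbances in energy-shaping controlled mechanical systems using exact position measurements alone. The plant model is known and, as in earlier global results, the passive output is detectable and the shaped potential is proper. The disturbance needs no model, smoothness or known amplitude. It may depend on time and on the state, subject to a known growth envelope that is quadratic in the velocity. Once a scalar gain has been initialised from the measured position, the plant converges to the desired equilibrium from every initial state. The gain is bounded for constant disturbances but may diverge in general. We show that no time-invariant, locally Lipschitz position feedback can reject this class while keeping its state in a compact subset of its domain.

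## I. Introduction

Interconnection and damping assignment passivity-based control (IDA-PBC) stabilises an underactuated mechanical system by giving its closed loop a port-Hamiltonian (pH) form whose energy is minimal at the target [2], [3]. A force acting through the input channel upsets this construction. A constant force displaces the equilibrium, and a time-varying one can keep the system in motion.

Constant matched disturbances were rejected in [4] under structural conditions on the mass and input matrices. Ferguson, Donaire, Ortega and Middleton [1] removed those conditions. Their integral action is globally asymptotically stabilising when the passive output is detectable and the shaped potential is radially unbounded. Later designs admit richer disturbances, but they measure the full state and prescribe the form of the disturbance [5]–[10]. Velocity-free designs that reject disturbances have been given for full actuation, or for constant mass and input matrices [11]–[14].

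In this paper, the velocity measurement and the disturbance model are both removed, with no restriction on the degree of underactuation or on the configuration dependence of the matrices. Under the stability hypotheses of [1], one controller gives global convergence for every matched disturbance satisfying

$$|d|\le\rho(t,q)\,(\delta+|\dot q|^2),$$

where the envelope $\rho$ is known and the constant $\delta$ is unknown. The energy-shaping law itself is also implemented without velocities. The price is a gain that must be initialised above a threshold computed from $q(0)$, and that can diverge when the disturbance is unmodelled. Section IV-D examines how far these restrictions are necessary.

**Notation.** The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, and $e_1$ is the first unit vector. For $g$ of full column rank, $g^+=(g^\top g)^{-1}g^\top$ and $\Pi=I-gg^+$. The derivative of a map $\Psi(q)$ in the direction $v$ is $D\Psi[v]$. Differential relations hold almost everywhere. A solution is *complete* if it is defined on $[0,\infty)$.

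## II. Problem Formulation

Let $Q\subseteq\mathbb R^n$ be open and connected, and let $x=(q,v)\in X=Q\times\mathbb R^n$. The plant is

$$\dot q=v,\qquad \dot v=f_0(q,v)+g(q)(\tau-d),\tag{1}$$

with input $\tau\in\mathbb R^m$. The maps $f_0$ and $g$ are smooth and known, and $g$ has full column rank. The map $f_0$ is a polynomial of degree at most two in $v$, as it is for any mechanical system with Coriolis, potential and viscous forces.

A smooth IDA-PBC law $\tau=\tau_{es}(q,v)+u$ is assumed to be available. With $p=M(q)v$ and $G=Mg$, it brings (1) to the form studied in [1]:

$$\begin{aligned}\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}&=\begin{bmatrix}0&M^{-1}M_d\\-M_dM^{-1}&J_2-GK_pG^\top\end{bmatrix}\nabla H_d+\begin{bmatrix}0\\G\end{bmatrix}(u-d),\\ y&=G^\top\nabla_pH_d,\qquad H_d=\tfrac12p^\top M_d^{-1}p+V_d(q).\end{aligned}\tag{2}$$

Here $M(q)>0$, $M_d(q)>0$, $K_p(q)\ge0$ and $J_2(q,p)=-J_2^\top(q,p)$ are smooth, as is $V_d$. Write $x^\star=(q^\star,0)$. The hypotheses are those of [1].

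- **A.1.** $V_d$ has a strict local minimum at $q^\star$.
- **A.2.** (Detectability.) A complete solution of (2) with $u=d=0$ converges to $x^\star$ if it stays in a compact subset of $X$ and has $y\equiv0$.
- **A.3.** (Properness.) The sublevel sets of $V_d$ are compact subsets of $Q$.

Define

$$\kappa=\tau_{es}-y,\quad f=f_0+g\kappa,\quad F=\operatorname{col}(v,f),\quad E(x)=H_d(q,Mv).\tag{3}$$

Then $\nabla E^\top F\le-|y|^2$. By LaSalle's principle, $x^\star$ is an asymptotically stable equilibrium of $\dot x=F(x)$ under A.1 and A.2. If A.3 also holds, $E$ has compact sublevel sets and the region of attraction is $X$.

The disturbances considered are

$$d=Cw+\Delta,\qquad \dot w=Sw,\qquad |\Delta|\le\rho(t,q)(\delta+|v|^2).\tag{4}$$

The pair $(C,S)$ is known and detectable, and $\rho\ge1$ is known and continuous. The state $w$, the constant $\delta\ge0$ and the function $\Delta(t,q,v)$ are unknown. We take $\Delta$ measurable in $t$ and continuous in $(q,v)$. Only its bound is used, so the convergence results also apply to Filippov solutions with dry friction.

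The problem of [1] is the case $S=0$, $C=I$, $\Delta=0$. With $\rho=1$, the class (4) contains every $\Delta$ with $|\Delta|\le k_1+k_2|v|^\eta$, where $k_1$, $k_2$ and $\eta\in[0,2)$ are unknown.

The objective is a dynamic controller that measures only $q$ and achieves $x(t)\to x^\star$ for all disturbances (4).

## III. Previous Work

The controller of [1] has a state $\zeta\in\mathbb R^m$ that is coupled to $p_1=G^+p$ so that

$$\tfrac{d}{dt}(p_1-\zeta)=(J_{c_1}-R_{c_1})\big(y+K_I(p_1-\zeta)\big)-d,\tag{5}$$

where $J_{c_1}$ is skew-symmetric and $R_{c_1},K_I>0$. It requires that

- **P.1.** $d$ is constant;
- **P.2.** $p$ is measured.

By [1, Proposition 2 and Corollary 1], the closed-loop equilibrium is stable under A.1, asymptotically stable if A.2 is added, and globally so if A.3 is added.

Condition P.1 has since been relaxed to state-dependent disturbances with unknown constant parameters [5], [6], and to sums of sinusoids [7]–[9]. Harandi [10] admits a known maximum number of sinusoids whose amplitudes and frequencies vary subject to integrability conditions. All of these designs retain P.2. Integral sliding modes [15] need no signal model, but use discontinuous state feedback and a known disturbance bound.

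Condition P.2 is removed in [11] for constant disturbances and constant mass and input matrices. The position-feedback controllers of [12]–[14] are for fully actuated systems. Extended high-gain observers [16] work on compact sets of initial conditions and leave a residual error when the disturbance varies.

The design below draws on several known ideas:

- Separating actuated from unactuated momenta, and shifting the integrator state by the former, follow [1].
- The observer has the high-gain form of [16], with a dynamic gain as in [17].
- Barrier gains and monotone gain adaptation come from funnel and adaptive high-gain control [18].
- The position–velocity cross term used against quadratic forces is in the spirit of Hartman's a priori bounds [19].

The main new step is an energy estimate, uniform in time, in which the unmeasured velocity error is controlled by the measured signal that drives the gain. It needs no strict Lyapunov function for the plant.

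## IV. Position Feedback for Underactuated Mechanical Systems

We first state the control law for an arbitrary gain signal and transform the closed loop. The gain dynamics are then selected and stability is analysed.

### A. Control law and velocity transformation

Choose $K$ such that $A=S-KC$ is Hurwitz. The controller has states $\hat q,\xi\in\mathbb R^n$, an estimate $\zeta$ of $w$, and a scalar gain $L>0$. With $z_1=L(q-\hat q)$, it is

$$\begin{aligned}\tau&=\kappa(q,\xi)+C\zeta-Lg^+z_1,\\ \dot{\hat q}&=\xi+z_1+\lambda L^{-2}z_1,\\ \dot\xi&=f(q,\xi)+L\Pi z_1,\\ \dot\zeta&=S\zeta-LKg^+z_1,\\ \dot L&=\lambda,\end{aligned}\tag{6}$$

where $g^+$ and $\Pi$ are evaluated at $q$, and $\lambda$ is specified in (15). For the analysis, let

$$z_2=v-\xi,\quad \tilde\zeta=\zeta-w,\quad \nu=\tilde\zeta-Kg^+z_2,\quad \bar v=\xi+\Pi z_2,\tag{7}$$

and write $z=(z_1,z_2)$ and $\bar x=(q,\bar v)$. The velocity $\bar v$ combines the unactuated part of $v$ with the actuated part of its estimate $\xi$. Conversely, $\xi=\bar v-\Pi z_2$ and $v=\bar v+gg^+z_2$.

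**Lemma 1.** The closed loop (1), (4), (6) satisfies

$$\dot z_1=L(z_2-z_1),\qquad \dot z_2=-Lz_1+h,\tag{8a}$$

$$\dot\nu=A\nu+j+K\Delta,\tag{8b}$$

$$\dot{\bar x}=\bar F(\bar x,z_2),\tag{8c}$$

where $\phi=f_0(q,v)-f_0(q,\xi)$ and

$$\begin{aligned}h&=\phi+g(C\tilde\zeta-\Delta)=h_0+gC\nu-g\Delta,\\ h_0&=\phi+gCKg^+z_2,\\ j&=AKg^+z_2-Kg^+\phi-K\,Dg^+[v]z_2,\\ \bar F&=\operatorname{col}\big(v,\ f(q,\xi)+\Pi\phi+D\Pi[v]z_2\big).\end{aligned}$$

The map $\bar F$ is smooth, does not involve $L$ or $d$, and satisfies $\bar F(\bar x,0)=F(\bar x)$.

*Proof.* We have $\dot z_1=(\lambda/L)z_1+L(v-\dot{\hat q})$, in which the terms containing $\lambda$ cancel. In $\dot v-\dot\xi$ the terms $g\kappa(q,\xi)$ cancel, and $gg^++\Pi=I$. This gives (8a).

Since $g^+g=I$,

$$\dot\nu=S\tilde\zeta-Kg^+h-K\,Dg^+[v]z_2=A\tilde\zeta-Kg^+\phi+K\Delta-K\,Dg^+[v]z_2,$$

which is (8b). Finally, $\Pi g=0$ gives $\Pi\dot z_2=-L\Pi z_1+\Pi\phi$. Adding $\dot\xi+D\Pi[v]z_2$ gives (8c). ∎

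### B. Selection of the gain

Fix $\alpha\in(0,1/7]$ and an inner-product norm $\|\cdot\|$ with $\|e^{At}\nu\|\le e^{-\alpha t}\|\nu\|$ for $t\ge0$. Scale it so that $\alpha\|\nu\|\ge2|\nu|$. Fix a smooth function $b(q)\ge\max\{1,13|gC|\}$. Define

$$\begin{aligned}s&=(1+|z_1|^2)^{1/2},& R&=(|z_1|^2-z_1^\top z_2+|z_2|^2)^{1/2},\\ W&=12R-z_1^\top z_2/s,& U&=W/b+\|\nu\|.\end{aligned}\tag{9}$$

The function $R$ is a norm of $z$, and

$$|z_1|\le2R,\quad |z_2|\le2R,\quad R\le|z_1|+|z_2|,\quad 10R\le W\le14R.\tag{10}$$

As $f_0$ is quadratic in $v$, the ratio $|\phi|/\big((1+|\xi|+|z_2|)|z_2|\big)$ is bounded by a continuous function of $q$. Hence there is a continuous $c(q)\ge b(q)$ such that, for all values of the variables,

$$\begin{aligned}13|h_0|+b\|j\|+|\nabla b|\,|v|\,W/b&\le c\,(1+|\xi|+|z_2|)R,\\ 13|g\Delta|+b\|K\Delta\|&\le c\,|\Delta|.\end{aligned}\tag{11}$$

Next, let $\psi(\bar x,z_2)=\nabla E(\bar x)^\top\bar F(\bar x,z_2)$ and $a(\bar x)=\nabla_{z_2}\psi(\bar x,0)$. Define the continuous function

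$$\Theta(q,\xi,z_2)=|a(\bar x)|+|Da(\bar x)\bar F(\bar x,z_2)|+\max_{0\le\sigma\le1}|\nabla^2_{z_2}\psi(\bar x,\sigma z_2)|,\tag{12}$$

where $\bar x=(q,\xi+\Pi z_2)$. Since $\psi(\bar x,0)\le0$, Taylor's theorem gives, along (8c),

$$\tfrac{d}{dt}E(\bar x)\le a^\top z_2+\Theta|z_2|^2,\qquad |a|+|\dot a|\le\Theta.\tag{13}$$

**Lemma 2.** There is a smooth function $B(t,q,\xi)$ such that

- **B.1.** $B\ge4c\rho(1+|\xi|^2)$;
- **B.2.** for each $Z>0$ there is a constant $k_Z$ with $\Theta\le k_ZB$ whenever $|z_2|\le Z$.

If $\rho$ does not depend on $t$, then $B$ can be, and will be, chosen independent of $t$.

*Proof.* Let $N(q,\xi)=|q|+|\xi|+1/\operatorname{dist}(q,\partial Q)$, omitting the last term if $Q=\mathbb R^n$. The sublevel sets of $N$ are compact in $X$. By a partition of unity, choose a smooth $B$ that exceeds both $4c\rho(1+|\xi|^2)$ and $\max\{\Theta:|z_2|\le N(q,\xi)\}$.

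Let $|z_2|\le Z$. If $N\ge Z$, then $\Theta\le B$. Otherwise $(q,\xi,z_2)$ lies in a fixed compact set, on which $\Theta$ is bounded while $B\ge1$. ∎

**Remark 1.** Usually $\kappa$ is a polynomial of degree two in $v$. Then $\Theta$ has at most cubic growth in $(\xi,z_2)$, and one may take $B=\bar c(t,q)(1+|\xi|^2)^{3/2}$ with $\bar c$ smooth and sufficiently large.

The controller operates on the open set

$$L>\Gamma:=B(t,q,\xi)^4s^3,\tag{14}$$

with one of the gain laws

$$\lambda=\frac{2\Gamma-L}{L-\Gamma},\tag{15a}$$

$$\lambda=\frac{\max\{2\Gamma-L,\,0\}}{L-\Gamma}+L^{3/2}|z_1|.\tag{15b}$$

The first law is smooth and the second is locally Lipschitz. Neither uses $v$. Condition (14) places no restriction on the plant state: it holds initially if, for example, $\hat q(0)=q(0)$, $\xi(0)=0$ and $L(0)>B(0,q(0),0)^4$. From here on, a *solution* is a maximal solution in the set (14).

**Lemma 3.** Let $\mu=1+\delta$, or let $\mu=0$ if $\Delta\equiv0$. Under either gain law, every solution satisfies

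$$\dot W\le-LR+b|\nu|+\mu B,\tag{16}$$

$$\dot U\le-BR-\tfrac\alpha2\|\nu\|+\mu B\le-\tfrac\alpha2U+\mu B,\tag{17}$$

$$13|h|\le B(sR+|z_2|^2+\mu)+b|\nu|.\tag{18}$$

*Proof.* For $h=0$, (8a) gives $\frac{d}{dt}R^2=-LR^2$. Since $R$ is a norm with $R(0,h)=|h|$, in general $\dot R\le-LR/2+|h|$.

The Jacobian $J$ of the map $z_1\mapsto z_1/s$ is symmetric, with $J\ge s^{-3}I$ and $Jz_1=z_1/s^3$. Therefore

$$\tfrac{d}{dt}\big(z_1^\top z_2/s\big)=Lz_2^\top J(z_2-z_1)+z_1^\top(h-Lz_1)/s\ge Ls^{-3}|z_2|^2-4LR-|h|.$$

With $\mathcal D=L(R+s^{-3}|z_2|^2)$, it follows that

$$\dot W\le-LR-\mathcal D+13|h|.\tag{19}$$

Let $\Sigma=c(1+|\xi|+|z_2|)R+c|\Delta|$. By (10), $|z_2|R\le2sR+|z_2|^2$. By (4), $|\Delta|\le\rho(\delta+2|\xi|^2+2|z_2|^2)$. Using B.1 and then (14),

$$\Sigma\le B(sR+|z_2|^2)+\mu B\le\mathcal D+\mu B.\tag{20}$$

By (11), $13|h|\le\Sigma+b|\nu|$. Together with (19) and (20), this proves (16) and (18).

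From (8b), $\frac{d}{dt}\|\nu\|\le-\alpha\|\nu\|+\|j\|+\|K\Delta\|$. Combining this with (11) and (19),

$$b\dot U\le-LR-\mathcal D+\Sigma+b|\nu|-\alpha b\|\nu\|\le-LR-\tfrac\alpha2b\|\nu\|+\mu B.$$

Now (17) follows from $L/b\ge B$, $b\ge1$ and $BR\ge W/14\ge\frac\alpha2W/b$. ∎

### C. Stability

The following lemma is proved in the Appendix.

**Lemma 4.** Under either gain law, consider a solution along which $z$ is bounded and $\bar x$ stays in a compact set $\mathcal K\subset X$.

1. The solution is complete.
2. If $\rho$ does not depend on $t$, then $\sqrt{L(t)}\le k+\int_0^tLR$ for some constant $k$. If in addition $L$ is bounded, so is $\lambda$.
3. Suppose $z_2\in\mathcal L_2$, that $x^\star$ is asymptotically stable for $\dot x=F(x)$, and that $\mathcal K$ lies in its region of attraction. Then $\bar x(t)\to x^\star$.

We first treat $\Delta=0$. For $S=0$ and $C=I$, the next result gives the conclusions of [1, Proposition 2] without P.2.

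**Proposition 1.** Let $\Delta\equiv0$, let $\rho$ be independent of $t$, and assume A.1. Use the coordinates $(x,z,\tilde\zeta,L)$ and put $L^\star=2B(q^\star,0)^4$.

1. Under (15a), the equilibrium $(x^\star,0,0,L^\star)$ is stable. Under either gain law, $(x,z,\tilde\zeta)$ stays arbitrarily close to $(x^\star,0,0)$ if it starts sufficiently close, uniformly in $L(0)$. These solutions are complete, $L$ is bounded, and $(z,\tilde\zeta)\to0$ exponentially.
2. If A.2 holds, then also $x\to x^\star$. Under (15a), the equilibrium is asymptotically stable.
3. If A.3 holds, every solution is complete and bounded in these coordinates, and $(z,\tilde\zeta)\to0$ exponentially. If A.2 holds too, the convergence in item 2 is global on (14).

*Proof.* With $\mu=0$, (17) gives

$$U(t)\le U(0)e^{-\alpha t/2},\qquad \int_0^tBR\le U(0).$$

Since $|\nu|\le U/14$ and $b\le L$, (16) gives $\dot W\le-\frac L{14}(W-U)$. Hence $W\le\max\{W(0),U(0)\}$.

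Choose any $Z\ge\max\{W(0),U(0)\}$, so that $|z_2|\le Z$. By (13) and B.2, $\frac d{dt}E(\bar x)\le2k_Z(1+Z)BR$. Therefore

$$E(\bar x(t))\le E(\bar x(0))+2k_Z(1+Z)U(0).\tag{21}$$

For small initial errors we can take $Z=1$. On every sufficiently small sphere about $x^\star$, the minimum of $E$ exceeds $E(x^\star)$. Thus (21) confines $\bar x$ to any prescribed small ball if the initial errors are small enough, while $W$ and $\nu$ also remain small. Under A.3, (21) confines $\bar x$ to a compact set for every initial condition.

In both cases the solution is complete by Lemma 4, and $b$ is bounded along it. Hence $W\le bU$ and $\nu$ decay exponentially. By (16), $LR$ is integrable, so $L$ is bounded by Lemma 4. Under A.2, item 3 of that lemma gives $\bar x\to x^\star$, and thus $x\to x^\star$.

It remains to consider $L$ under (15a). There $\dot L$ has the sign of $2\Gamma-L$, and $|\dot L|\ge|2\Gamma-L|/\sup L$. Consequently $L$ stays near $L^\star$ if $L(0)$ and $2\Gamma(\cdot)$ are near $L^\star$, and $L\to L^\star$ when $2\Gamma\to L^\star$. ∎

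The main result removes P.1 and P.2 together.

**Proposition 2.** Assume A.1–A.3 and apply the controller (6), (15b) to (1). For every disturbance (4) and every initial condition satisfying (14), the following hold.

1. Every solution is complete, $(q,v)\to(q^\star,0)$ and $z\to0$.
2. With $L_0=L(0)$,

$$E(\bar x(t))\le E(\bar x(0))+kL_0^{-1/4},\qquad |z(t)|\le k\big(e^{-L_0t/14}+L_0^{-1/2}\big).\tag{22}$$

   For a given design, $k$ depends only on $\delta$ and on upper bounds for $W(0)$ and $U(0)$.
3. If $\rho$ does not depend on $t$, the controller is time-invariant, $\tau-Cw$ and $\zeta-w$ are bounded, and $L(t)=O(t^2)$. If moreover $\Delta$ is uniformly continuous along the solution, then $u-d\to0$, where $u=\tau-\tau_{es}(q,v)$.

*Proof.* In Steps 1–3, $k$ denotes constants with the dependence stated in item 2. These steps take place on the interval of existence. Note that $L$ is nondecreasing and $1\le b\le B\le L^{1/4}$.

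*Step 1: the errors are bounded.* By (17) and the monotonicity of $L$,

$$U\le U(0)+(2\mu/\alpha)L^{1/4}\le kL^{1/4}.$$

Thus $b|\nu|\le kL^{1/2}$, and (16) becomes

$$\dot W\le-\tfrac L{14}\big(W-kL^{-1/2}\big).\tag{23}$$

As $L\ge L_0$, this proves the second bound in (22). In particular $|z|\le k$. Then (18) and B.2 give

$$|h|\le kL^{1/2},\qquad \Theta\le kL^{1/4}.\tag{24}$$

*Step 2: integral bounds.* All integrals are over $[0,t]$. Since $\dot L=\lambda\ge L^{3/2}|z_1|$,

$$I_0:=\int\lambda L^{-7/4}\le\tfrac43L_0^{-3/4},\qquad I_1:=\int L^{1/4}|z_1|\le\int\lambda L^{-5/4}\le4L_0^{-1/4}.$$

To bound the unmeasured error $z_2$, use (8a) and (24) to obtain

$$\tfrac d{dt}(z_1^\top z_2)=L|z_2|^2-Lz_1^\top z_2-L|z_1|^2+z_1^\top h\ge L|z_2|^2-kL|z_1|.$$

Multiplying by $L^{-3/4}$ and integrating by parts,

$$I_2:=\int L^{1/4}|z_2|^2\le kL_0^{-3/4}+kI_0+kI_1\le kL_0^{-1/4}.$$

*Step 3: the energy is bounded.* The first equation of (8a) gives the identity

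$$a^\top z_2=\frac d{dt}\Big(\frac{a^\top z_1}{L}\Big)+\Big(a-\frac{\dot a}L\Big)^\top z_1+\frac{\lambda}{L^2}a^\top z_1.$$

Substituting it in (13), integrating and using (24),

$$E(\bar x(t))-E(\bar x(0))\le k\big(L_0^{-3/4}+I_1+I_0+I_2\big)\le kL_0^{-1/4}.$$

This completes the proof of item 2.

*Step 4: convergence.* By A.3, $\bar x$ stays in a compact set, so the solution is complete by Lemma 4. The bound on $I_2$ shows that $z_2\in\mathcal L_2$, and hence $\bar x\to x^\star$.

If $L\to\infty$, then (23) gives $z\to0$. Otherwise $L$ is bounded, and so is $\dot z$ by (8a) and (24). The bounds on $I_1$ and $I_2$ give $z\in\mathcal L_2$, and Barbalat's lemma again gives $z\to0$. Since $v=\bar v+gg^+z_2$, item 1 follows.

*Step 5: the input is bounded.* Let $\rho$ be independent of $t$, and now allow $k$ to depend on the solution. Then $B$ and $\Gamma$ are bounded. By (17), $\nu$ and hence $\tilde\zeta$ are bounded. By (16), $\dot W\le-LR+k$, so Lemma 4 gives $\sqrt L\le k(1+t)$.

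We claim that $Lz$ is bounded. This is clear if $L$ is bounded. Otherwise, eventually $L\ge2\Gamma$, so that $\lambda/L^2=|z_1|L^{-1/2}\to0$. For large $t$,

$$\tfrac d{dt}(LW)\le-\tfrac L{28}(LW-k),$$

which proves the claim. By (6), $\tau-Cw$ is bounded.

*Step 6: asymptotic cancellation.* Equations (1) and (6) give

$$u-d=g^+(\dot z_2-\phi)+\kappa(q,\xi)-\tau_{es}(q,v).$$

Since $y=0$ at $x^\star$, it suffices to prove that $\dot z_2\to0$. By Step 5, the signals $q,v,\xi,\tilde\zeta$ are bounded with bounded derivatives. Hence $h$ is bounded and uniformly continuous.

If $L$ is bounded, so is $\lambda$, and $Lz_1$ is Lipschitz in $t$. Then $\dot z_2=h-Lz_1$ is uniformly continuous and Barbalat's lemma applies.

If $L\to\infty$, set $Y=Lz$ and $\sigma=\int_0^tL$. Then

$$\frac{dY}{d\sigma}=A_0\big(Y-\operatorname{col}(h,h)\big)+\frac\lambda{L^2}Y,\qquad A_0=\begin{bmatrix}-I&I\\-I&0\end{bmatrix}.$$

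The matrix $A_0$ is Hurwitz and the last term tends to zero. The oscillation of $h$ over $\sigma$-intervals of any fixed length also tends to zero, because their length in $t$ does. Variation of constants gives $Y-\operatorname{col}(h,h)\to0$, and so $\dot z_2=h-Lz_1\to0$. ∎

Assumptions A.1–A.3 can be replaced by stabilisability of the undisturbed plant. Taking $d=0$ shows that this condition is necessary for any smooth global solution of the problem posed in [1].

**Corollary 1.** Suppose a smooth feedback $\dot\chi=\gamma(x,\chi)$, $\tau=\kappa(x,\chi)$ makes $(x^\star,\chi^\star)$ globally asymptotically stable on $X\times\mathbb R^\ell$ for (1) with $d=0$. Use this $\kappa$ in (6) and append $\dot\chi=\gamma(q,\xi,\chi)$. Then, for a suitable $B(t,q,\xi,\chi)$, the conclusions of Proposition 1, item 3, and Proposition 2, item 1, hold without (2) or A.1–A.3.

*Proof.* By the converse Lyapunov theorem [20, Theorem 4.17], the nominal closed loop has a smooth, positive definite, nonincreasing function $E(x,\chi)$ with compact sublevel sets. Append $\chi$ to $x$, to $\bar x$ and to the arguments of $\Theta$ and $B$, and add $|\chi|$ to $N$.

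Equations (8a) and (8b) are unchanged because $\kappa$ cancels from them. Equation (8c) gains the smooth component $\gamma(q,\bar v-\Pi z_2,\chi)$, so $\bar F(\cdot,0)$ is still the nominal vector field. The proofs of the stated conclusions use no other property of $E$ or $F$. ∎

### D. Necessity of the restrictions

By a *position feedback* we mean a controller $\dot\chi=\gamma(t,q,\chi)$, $\tau=\beta(t,q,\chi)$ with $\chi\in\mathbb R^\ell$, where $\gamma$ and $\beta$ are locally Lipschitz on an open set $\Omega$. This class includes (6), (15). Fix an initial point $(0,q_0,\chi_0)\in\Omega$. The controller *rejects* $d$ if, for every $v(0)$, all maximal solutions are complete and $x\to x^\star$.

**Proposition 3.** For every plant (1) and every position feedback, the following hold.

1. The disturbance $d=-|v|^\eta e_1$ is not rejected for any $\eta>2$.
2. Some locally bounded, piecewise constant $d(t)$ is not rejected.
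3. Suppose the controller is time-invariant, so that $\Omega$ can be regarded as a subset of $Q\times\mathbb R^\ell$. Let $d=e_1\sum_{i=1}^{\ell+1}\sin\omega_it$, with positive, rationally independent $\omega_i$. If $d$ is rejected, then $(q,\chi)$ does not remain in any compact subset of $\Omega$.

The proof is in the Appendix. Item 1 adapts the escape mechanism of Mazenc, Praly and Dayawansa [21], and item 3 is a form of the internal model principle [22]. Thus the exponent in (4) cannot be raised and the envelope in time cannot be dropped. Nor can Proposition 2 be strengthened to confine the controller state to a compact subset of its domain.

**Remark 2.** In general, the coefficient of $|v|^2$ in (4) must be known, and a restriction such as (14) is needed. Consider the planar mass $\ddot q=\tau-d$, with $q\in\mathbb C$, and the motion

$$q=q_0+\varepsilon(e^{i\vartheta}-1),\qquad \vartheta=-\log(1-t/T).$$

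It satisfies $|\ddot q|=\sqrt2\,|v|^2/\varepsilon$, and $|v|\to\infty$ as $t\to T$. For small $\varepsilon$ and $T$, a given position feedback produces a bounded $\tau$ along this motion. The motion is therefore generated by $d=\tau-\ddot q$, which obeys $|d|\le\delta+\sqrt2\,|v|^2/\varepsilon$ for some $\delta$. So no single controller handles all coefficients. If the controller is defined for all $(t,q,\chi)$, only $T$ needs to be small, and it fails for every positive coefficient.

## V. Cart Pendulum Example

Let $q_1$ be the angle from the upright position and $q_2$ the cart position. Let $m_c$ and $m_p$ be the masses, $l$ the length and $g_r$ the gravitational acceleration. With $\bar m=m_c+m_p\sin^2q_1$, the system has the form (1) with

$$g=\frac1{\bar m}\begin{bmatrix}-\cos q_1/l\\1\end{bmatrix},\qquad f_0=\begin{bmatrix}(g_r/l)\sin q_1\\0\end{bmatrix}+g\,m_p\sin q_1\,(lv_1^2-g_r\cos q_1).$$

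### A. Energy shaping

Partial feedback linearisation followed by the IDA-PBC law of [3] yields (2) with $M=I$. On $Q=(-\frac\pi2,\frac\pi2)\times\mathbb R$, the resulting system satisfies A.1–A.3; see [3] and [1, Section V]. Both $M_d$ and $G$ depend on $q_1$, so the velocity-free design of [11] does not apply.

### B. Disturbance rejection

Take $S=0$, $C=K=1$ and $\rho=1$. The matrices in (6) are

$$g^+=\frac{\bar m\,l}{l^2+\cos^2q_1}\begin{bmatrix}-\cos q_1&l\end{bmatrix},\qquad \Pi=\frac1{l^2+\cos^2q_1}\begin{bmatrix}l\\\cos q_1\end{bmatrix}\begin{bmatrix}l&\cos q_1\end{bmatrix}.$$

Since $\kappa$ is quadratic in $v$, the function $B$ can be chosen as in Remark 1. Let the cart be subject to

$$d=d_e(t)+k_c\operatorname{sgn}v_2+k_vv_2,$$

where $d_e$ is an unknown bounded measurable force and $k_c,k_v$ are unknown friction coefficients. Then (4) holds with $\delta=\sup|d_e|+|k_c|+k_v^2/4$.

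By Proposition 2, from any initial state in $Q\times\mathbb R^2$, the pendulum stays above the horizontal and the state converges to $(q^\star,0)$. The applied force is continuous and bounded along each solution. The same controller works for all $d_e$, $k_c$ and $k_v$.

## VI. Conclusions

For a known plant with detectable passive output and proper shaped potential, global rejection of matched disturbances needs neither velocity measurements nor a disturbance model. A known envelope, quadratic in the velocity, is sufficient. For constant disturbances, or those from a known linear exosystem, a smooth version of the controller makes the closed-loop error system globally asymptotically stable on its domain.

For unmodelled disturbances the gain may diverge. This includes sinusoids of unknown frequency, for which the state-feedback design of [10] keeps all states bounded when their number has a known upper bound. Measurement noise, input saturation and unmatched forces are not covered.

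## Appendix

*Proof of Lemma 4.* The hypotheses confine $(q,v,\xi,z)$ to a compact set. We begin with two observations, valid on any interval $[0,T)$ on which $\Gamma\le\bar\Gamma$.

First, when $L\ge2\bar\Gamma$, both gain laws give $\frac d{dt}\sqrt L\le L|z_1|/2\le LR$. Hence

$$\sqrt{L(t)}\le\max\Big\{\sqrt{L(0)},\sqrt{2\bar\Gamma}\Big\}+\int_0^tLR.\tag{25}$$

Second, suppose that $L$ is bounded, and that either $T<\infty$ or $B$ is independent of $t$. Then $\dot q$, $\dot\xi$ and $\dot z_1$ are bounded, so $|\dot\Gamma|\le k$ for some $k$. The gap $\epsilon=L-\Gamma$ satisfies

$$\dot\epsilon\ge(1-\epsilon)/\epsilon-k,$$

which is positive for $\epsilon\le1/(k+2)$. So $\epsilon$ is bounded away from zero and $\lambda$ is bounded. These two observations prove item 2.

For item 1, suppose the maximal interval has $T<\infty$. Then $B$ and $\Gamma$ are bounded on it. By (17), $\nu$ is bounded, and hence so is $\zeta$. By (16), $LR$ is integrable, so $L$ is bounded by (25). The second observation now confines the solution to a compact subset of the domain (14), contradicting maximality.

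For item 3, let $\Phi_t$ be the flow of $F$ and let $\varepsilon>0$. Attraction is uniform on compact subsets of the region of attraction, so there is a $T>0$ with $|\Phi_T(x)-x^\star|\le\varepsilon$ for all $x\in\mathcal K$. Along the solution, $|\bar F(\bar x,z_2)-F(\bar x)|\le k|z_2|$. Gronwall's inequality gives

$$|\bar x(t+T)-\Phi_T(\bar x(t))|\le k'\int_t^{t+T}|z_2|\to0.$$

Thus $\limsup|\bar x(t)-x^\star|\le\varepsilon$, and $\varepsilon$ is arbitrary. ∎

*Proof of Proposition 3.*

*Item 1.* Let $\bar g=g(q_0)e_1$. Choose a compact neighbourhood $\mathcal N\subset\Omega$ of $(0,q_0,\chi_0)$ on which $|g(q)e_1-\bar g|\le|\bar g|/4$. Take $v(0)=\sigma_0\bar g$ and define $\sigma=\sigma_0+\int_0^t|v|^\eta$.

For $\sigma_0$ large, $|f_0+g\tau|\le|\bar g||v|^\eta/4$ whenever $(t,q,\chi)\in\mathcal N$ and $|v|\ge\sigma_0|\bar g|/2$. While these two conditions hold,

$$|\dot v-\dot\sigma\bar g|\le\dot\sigma|\bar g|/2,$$

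and therefore $|v|\ge(\sigma+\sigma_0)|\bar g|/2$. So the second condition persists as long as the first does. The time spent in $\mathcal N$ and the length of the path of $q$ are then at most

$$\int_{\sigma_0}^\infty(\sigma|\bar g|/2)^{-\eta}d\sigma\qquad\text{and}\qquad\int_{\sigma_0}^\infty(\sigma|\bar g|/2)^{1-\eta}d\sigma,$$

respectively. Both tend to zero as $\sigma_0\to\infty$, and $\dot\chi$ is bounded on $\mathcal N$. For large $\sigma_0$, the solution therefore ends in finite time without leaving $\mathcal N$.

*Item 2.* Suppose that all such disturbances are rejected. Let $d=-e_1/\varepsilon_i$ on $[i,i+\varepsilon_i]$ for $i=1,2,\dots$, and let $d=0$ elsewhere. The widths $\varepsilon_i<1$ are chosen recursively.

Rescale time on the $i$th pulse by $\varepsilon_i$. Continuous dependence shows that the increment of $v$ tends to $g(q(i))e_1$ as $\varepsilon_i\to0$. Choose $\varepsilon_i$ so that the discrepancy is at most $1/i$. If $q\to q^\star$, these increments tend to $g(q^\star)e_1\ne0$, so $v$ cannot converge. This is a contradiction.

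*Item 3.* Suppose that $x\to x^\star$ while $(q,\chi)$ stays in a compact subset of $\Omega$. Let $\omega=(\omega_1,\dots,\omega_{\ell+1})$. For any phase vector $\vartheta\in\mathbb R^{\ell+1}$, Kronecker's theorem and compactness give times $t_k\to\infty$ with $\omega t_k\to\vartheta$ modulo $2\pi$ and $\chi(t_k)\to\chi_\vartheta$.

The shifted solutions converge to a solution with $x\equiv x^\star$. Along it, $\dot\chi=\gamma(q^\star,\chi)$, $\chi(0)=\chi_\vartheta$ and

$$e_1\sum_i\sin(\omega_it+\vartheta_i)=\beta(q^\star,\chi(t))+g^+(q^\star)f_0(x^\star).$$

Fix times $t'_1,\dots,t'_{\ell+1}\ge0$ and let

$$\Psi(\vartheta)=\Big(\sum_i\sin(\omega_it'_r+\vartheta_i)\Big)_{r=1}^{\ell+1}.$$

By Gronwall's inequality, $\Psi(\vartheta)$ is a Lipschitz function of $\chi_\vartheta\in\mathbb R^\ell$. The range of $\Psi$ therefore has measure zero in $\mathbb R^{\ell+1}$.

However, the functions $\cos\omega_it$ are linearly independent, so the times can be chosen to make $D\Psi(0)=[\cos\omega_it'_r]$ nonsingular. The range of $\Psi$ then contains an open set, which is a contradiction. ∎
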